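\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normal}{\mathrm{normal}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\title{REG Revisited: A One-Comparison Proof for Row-Normalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row normalization is an inexpensive way to balance the updates of a matrix optimizer. The main guarantee for the REG optimizer of Liu et al.\ bounds the limit inferior of the gradient along row-normalized descent with momentum. Its proof uses a tuned Lyapunov function and estimates of the momentum before normalization. We prove the theorem in a few lines, with the same hypotheses and constants, by comparing the direction taken with the direction of the gradient. Two examples show that neither coefficient in the bound can be lowered. The first also refutes the accompanying claim of exact convergence without momentum.
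\end{abstract}

\section{Introduction}

Matrix optimizers such as Muon \citep{jordan2024} transform the momentum of a weight matrix before taking a step. In REG \citep{liu2025}, the transformation rescales each row or each column to unit length. The version analyzed in that work also stores the rescaled matrix as the next momentum, so the momentum is no longer a linear average of past gradients.

The main convergence result, Theorem~4 of \citet{liu2025}, concerns an $L$-smooth objective on $m\times n$ matrices that is bounded below. For step size $\alpha$ and momentum coefficient $\mu$, it says that the sum $g_k$ of the row norms of the gradient satisfies
\[
\liminf_{k\to\infty} g_k\le \frac{L\alpha m}{2}+\frac{2\mu m}{1-\mu}.
\]
The original proof follows the objective and the momentum jointly through a Lyapunov function.

In this paper, we show that the momentum need not be followed at all. The bound comes from the fact that a vector is at least as well aligned with its own direction as with any other. This comparison is familiar from the Frank--Wolfe literature, and our contribution is to reduce the theorem to it. Specifically:
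\begin{itemize}
\item We prove the theorem from one comparison of unit vectors and the smoothness inequality (Theorem~\ref{thm:main}). The proof uses no other result of this or any paper.
\item We show that the coefficients $\frac12$ and $2$ are both optimal (Propositions~\ref{prop:cycle} and~\ref{prop:drift}).
\item We show that the other convergence statement of \citet{liu2025}, their Theorem~3, is false, and we give a valid replacement (Appendix~\ref{app:p}).
\end{itemize}

\section{Related Work}

\paragraph{Normalized Optimizers} \citet{cutkosky2020} analyzed normalized SGD with momentum by treating the momentum as an inexact gradient, and \citet[Lemma~1]{cutkosky2021} gave a one-step inequality for inexact normalized steps in Banach spaces. \citet{pethick2025} and \citet{kovalev2025} developed analyses for general norms that include Muon, and \citet{deng2026} treated row normalization. The momentum methods in these works keep an unnormalized moving average, so their convergence theorems concern a different iteration. For the iteration studied here, the only written proof we know is that of \citet{liu2025}. Another can be assembled from the lemma of \citet{cutkosky2021}. Appendix~\ref{app:compare} compares our argument with both.

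\paragraph{Inexact Linear Maximization} \citet{pethick2025} and \citet{kovalev2025} describe a normalized step as the solution of a linear problem over a ball. In the Frank--Wolfe literature, it is standard that solving such a problem with a perturbed gradient nearly solves it for the true gradient; see \citet{jaggi2013} and \citet[Proposition~5.1]{freund2016}. Our inequality~\eqref{eq:row} applies this idea with the previous step as the perturbation.

\section{Algorithm}

\subsection{The Row-Normalized Iteration}

Let $m\le n$, and let $f:\R^{m\times n}\to\R$ be differentiable. We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product of vectors and the Frobenius inner product of matrices. For $p\in[1,\infty]$, the operator $\normal(\cdot\,;p)$ divides each row by its $\ell_p$-norm. Given $\alpha>0$, $0\le\mu<1$, a starting point $W_0$ and $M_0=0$, the iteration is
\begin{equation}\label{eq:alg}
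\begin{aligned}
M'_{k+1}&=\mu M_k+(1-\mu)\nabla f(W_k),\\
M_{k+1}&=\normal(M'_{k+1};p),\\
W_{k+1}&=W_k-\alpha M_{k+1}.
\end{aligned}
\end{equation}
We call a run \emph{well defined} if no row of any $M'_{k+1}$ is zero. Throughout,
\[
\beta=\frac{\mu}{1-\mu},\qquad G_k=\nabla f(W_k),\qquad g_k=\sum_{i=1}^m\norm{(G_k)_{i,:}}_2 .
\]

\subsection{Motivation for the Proof}

Normalization ignores positive factors, so $M_{k+1}=\normal(G_k+\beta M_k;p)$. For $p=2$, each row therefore picks the unit vector that maximizes its inner product with the gradient row plus a bonus from the momentum. The bonus lies in $[-\beta,\beta]$, so pursuing it can cost at most $2\beta$, whatever happened at earlier steps.

\section{Theoretical Convergence Analysis}

\citet{liu2025} state two convergence results. The first, their Theorem~3, asserts that $\norm{G_k}_F\to0$ when $\mu=0$ and the constant step size is small enough. The familiar oscillation of fixed-length steps rules this out. Let $E\in\R^{m\times n}$ have ones in its first column and zeros elsewhere.

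\begin{proposition}\label{prop:cycle}
Let $p\in[1,\infty]$ and $0\le\beta<L\alpha/2$. For $f(W)=\frac L2\norm{W}_F^2$ and $W_0=\frac\alpha2E$, the run of~\eqref{eq:alg} is well defined and $W_k=(-1)^kW_0$. In particular, $g_k=L\alpha m/2$ and $\norm{G_k}_F=L\alpha\sqrt m/2$ for every $k$.
\end{proposition}

When $\mu=0$, this applies to every $\alpha>0$. Appendix~\ref{app:proofs} verifies the example and locates the error in the original argument. The second result, which includes momentum, is correct. We state it in full and prove it.

\begin{theorem}[{\citealp[Theorem~4]{liu2025}}]\label{thm:main}
Suppose that $f$ has the following two properties.
\begin{assumption}[Smoothness]\label{as:smooth}
$\norm{\nabla f(X)-\nabla f(Y)}_F\le L\norm{X-Y}_F$ for all $X,Y$.
\end{assumption}
\begin{assumption}[Lower bound]\label{as:lower}
There is $f^*\in\R$ with $f(X)\ge f^*$ for all $X$.
\end{assumption}
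\noindent Then every well-defined run of~\eqref{eq:alg} with $p=2$, $\alpha>0$ and $0\le\mu<1$ satisfies
\[
\liminf_{k\to\infty}g_k\le B:=\frac{L\alpha m}{2}+\frac{2\mu m}{1-\mu}.
\]
\end{theorem}

\begin{proof}
Let $a,u,v$ be corresponding rows of $G_k,M_k,M_{k+1}$, and write $a=\norm{a}_2e$ with $e$ a unit vector. Since $v$ is the unit vector along $a+\beta u$, we have $\ip{a+\beta u}{e}\le\ip{a+\beta u}{v}$. Rearranging and using $\norm{u}_2\le1$ gives
\begin{equation}\label{eq:row}
\norm{a}_2-\ip{a}{v}\;\le\;\beta\ip{u}{v-e}\;\le\;2\beta .
\end{equation}
By Assumption~\ref{as:smooth} with $\norm{M_{k+1}}_F^2=m$, and then by~\eqref{eq:row} summed over the rows,
\begin{equation}\label{eq:step}
\begin{aligned}
\frac{f(W_k)-f(W_{k+1})}{\alpha}
&=\int_0^1\ip{\nabla f(W_k-t\alpha M_{k+1})}{M_{k+1}}dt\\
&\ge\ip{G_k}{M_{k+1}}-\int_0^1 Lt\alpha m\,dt\;\ge\;g_k-B .
\end{aligned}
\end{equation}
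If $\liminf_k g_k>B$, then $f(W_k)$ eventually falls by at least a fixed positive amount at every step, contradicting Assumption~\ref{as:lower}.
\end{proof}

The finite-horizon estimate that appears inside the original proof also follows. Averaging~\eqref{eq:step} over $k<N$ gives
\[
\frac1N\sum_{k=0}^{N-1}g_k\le B+\frac{f(W_0)-f^*}{\alpha N}.
\]

Our proof discards the history of the momentum, so one might expect a finer argument to give a much smaller momentum term. The next result, proved in Appendix~\ref{app:proofs}, shows that this is impossible even for convex objectives and arbitrarily small steps.

\begin{proposition}\label{prop:drift}
Let $2\le m\le n$, $p=2$, $L,\alpha>0$ and $0<b<\beta$. There are a convex, nonnegative, $L$-smooth function $f$ and a point $W_0$ whose run is well defined and has $g_k=2(m-1)b$ for all large $k$.
\end{proposition}

Suppose that $\liminf_k g_k\le c_1L\alpha m+c_2\beta m$ holds with absolute constants under the hypotheses of Theorem~\ref{thm:main}. Letting $\mu\to0$ in Proposition~\ref{prop:cycle} gives $c_1\ge\frac12$. Letting $\alpha\to0$, $b\to\beta$ and then $m\to\infty$ in Proposition~\ref{prop:drift} gives $c_2\ge2$.

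\section{Conclusion}

We proved the convergence bound for row-normalized momentum by comparing two unit vectors in each row. The term $L\alpha m/2$ is the cost of taking steps of fixed length. The term $2\beta m$ bounds the alignment with the gradient that is given up in favor of the previous direction. Neither coefficient can be reduced uniformly over the dimensions.

\section*{Limitations}

Like the original theorem, our results concern iteration~\eqref{eq:alg} with exact gradients. The practical REG optimizer keeps an unnormalized momentum and adds rescaling and weight decay. We make no claim about that version.

\appendix

\section{Additional Proofs}\label{app:proofs}

The proof of Theorem~\ref{thm:main} does not depend on any of the appendices.

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Suppose that $W_k=(-1)^k\frac\alpha2E$ and $M_k=sE$ with $|s|\le1$, as is the case for $k=0$. Then
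\[
G_k+\beta M_k=\Bigl((-1)^k\frac{L\alpha}{2}+\beta s\Bigr)E.
\]
Since $\beta<L\alpha/2$, the coefficient is nonzero with sign $(-1)^k$. The rows of $E$ have unit $\ell_p$-norm, so $M_{k+1}=(-1)^kE$ and $W_{k+1}=-W_k$. This completes the induction, and the norms follow from $G_k=LW_k$.
\end{proof}

The failure at $\mu=0$ does not require a starting point that depends on $\alpha$. Take the same $f$, let $W_0=E$, and let $1/\alpha$ be any positive non-integer. Every iterate has the form $(1-j\alpha)E$ with $j\in\mathbb Z$, so the gradients stay bounded away from zero.

The error in the proof of Theorem~3 of \citet{liu2025} is in Step~3. That step bounds the ratio $\norm{M_{k+1}}_F^2/\ip{G_k}{M_{k+1}}$ by a constant depending only on $n$ and $p$. For $p=2$, the ratio equals $m/g_k$, which admits no such bound.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
The idea is to let the momentum carry $m-1$ rows uphill while the last row descends by the same total amount.

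\textbf{Step 1. The Objective.} Let $x\in\R^m$ be the first column of $W$, let $\one\in\R^m$ be the all-ones vector, and put $d=b\,(1,\dots,1,-(m-1))^\top$. Then $d\perp\one$. Define
\[
f(W)=\frac L2\left(\frac{\ip{d}{x}^2}{\norm{d}_2^2}+\frac{\min\{\ip{\one}{x},0\}^2}{m}\right).
\]
In suitable orthonormal coordinates this is $\frac L2\bigl(y_1^2+\min\{y_2,0\}^2\bigr)$, so $f$ is convex, nonnegative and $L$-smooth. Its gradient vanishes outside the first column. At $x=d/L+t\one$, that column equals $d+L\min\{t,0\}\one$.

\textbf{Step 2. The Trajectory.} Let $W_0$ have first column $(d-2b\one)/L$ and zeros elsewhere. We claim that $M_k=-E$ for all $k\ge1$. The first column of $G_0$ is $d-2b\one$, whose entries are negative, so $M_1=-E$. If $M_1=\dots=M_k=-E$, then $W_k=W_0+k\alpha E$, and the first column of $G_k$ is
\[
d+\min\{L\alpha k-2b,\,0\}\,\one .
\]
Its entries are at most $b<\beta$. Hence every entry in the first column of $G_k+\beta M_k=G_k-\beta E$ is negative, so the next step is well defined and $M_{k+1}=-E$.

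For $k\ge2b/(L\alpha)$, the first column of $G_k$ is $d$, and therefore $g_k=\norm{d}_1=2(m-1)b$.
\end{proof}

\section{Distinction from Earlier Arguments}\label{app:compare}

\paragraph{The Original Proof} \citet{liu2025} introduce the Lyapunov function $f(W_k)+c\norm{M_k}_F^2$ and the sum $h_k$ of the row norms of $M'_{k+1}$. They solve the recursion for the gradient, relate $\ip{G_k}{M_{k+1}}$ to $h_k$ using Young's inequality, and choose $c$ to cancel a term. They then relate $h_k$ to $g_k$ by the reverse triangle inequality, and telescope.

The added Lyapunov term is constant for $k\ge1$ and could be deleted. Even then, the argument needs two separate estimates that meet at $h_k$, each losing $\beta m$. Inequality~\eqref{eq:row} replaces both, and the length of the unnormalized momentum never appears. It also indicates where the bound is tight: the full loss $2\beta$ requires $u=v=-e$, that is, a row that keeps moving straight uphill. This leads to Proposition~\ref{prop:drift}.

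\paragraph{General-Norm Descent} Lemma~1 of \citet{cutkosky2021} concerns a function $F$ that is $L'$-smooth in a norm with dual $\norm{\cdot}_*$. It states that a step of length $\alpha$ in the steepest descent direction for $\nabla F(w)+\varepsilon$ changes $F$ by at most
\[
-\alpha\norm{\nabla F(w)}_*+2\alpha\norm{\varepsilon}_*+\frac{L'\alpha^2}{2}.
\]
To obtain~\eqref{eq:step} from it, one takes the maximum row norm, identifies its dual as the sum of row norms, converts Assumption~\ref{as:smooth} into $L'=Lm$, and sets $\varepsilon=\beta M_k$. We therefore do not claim~\eqref{eq:step} as a new descent inequality. A self-contained proof along this route needs the proof of the lemma, the duality and the conversion of constants. Ours uses only Euclidean unit vectors. The saving is smaller than the saving over the original proof.

\section{Other Normalization Orders}\label{app:p}

Theorem~3 of \citet{liu2025} allows any order $p$. The same comparison gives a valid substitute, with or without momentum. Put
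\[
c=\min\{1,n^{1/2-1/p}\},\qquad C=\max\{1,n^{1/2-1/p}\},
\]
so that every $\ell_p$-unit vector in $\R^n$ has Euclidean length in $[c,C]$. Here we allow zero rows, which $\normal$ leaves equal to zero.

\begin{proposition}
Under Assumptions~\ref{as:smooth} and~\ref{as:lower}, every run of~\eqref{eq:alg} with $p\in[1,\infty]$, $\alpha>0$ and $0\le\mu<1$ satisfies $\liminf_k g_k\le C^2B/c$.
\end{proposition}

\begin{proof}
Let $a,u,v$ be as in the proof of Theorem~\ref{thm:main}; now $\norm{u}_2\le C$. If $v\ne0$, the comparison in~\eqref{eq:row}, applied to $v/\norm{v}_2$, gives
\[
\ip{a}{v}\ge\norm{v}_2\bigl(\norm{a}_2-2\beta C\bigr)\ge c\norm{a}_2-2\beta C^2 .
\]
If $v=0$, then $a=-\beta u$, so the right-hand side is nonpositive and the bound still holds. Since $\norm{M_{k+1}}_F^2\le C^2m$, the computation in~\eqref{eq:step} yields
\[
f(W_k)-f(W_{k+1})\ge\alpha\,(c\,g_k-C^2B).
\]
The conclusion follows from Assumption~\ref{as:lower} as before.
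\end{proof}

For $p=2$ we have $c=C=1$, so the nonzero-row hypothesis of Theorem~\ref{thm:main} can be dropped. When $m>n$, REG normalizes columns, and all statements apply after transposition.

\end{document}
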